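\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Idle}{\mathit{Idle}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of Monotone Service Rate Control\\ in Queues with Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Markovian queue with one server, impatient customers, and linear holding and abandonment costs. The server chooses from a compact set of modes, on which the service rate is positive and continuous and the service cost is continuous. Wu and Ayhan showed that, with an infinite buffer, a monotone service rate policy is optimal for both the discounted and the long-run average reward. We give a short, self-contained proof that treats the two criteria together. It rests on one observation: in any solution of the optimality equations, once the marginal cost of a customer decreases, it decreases forever. The proof uses no truncation, value iteration, vanishing discount argument, or existence theorem for Markov decision processes. It applies whether customers pay at arrival or at service completion. For a finite buffer, the same observation gives an optimal policy whose service rate is unimodal.
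\end{abstract}

\section{Introduction}

In call centers, hospitals and perishable inventory systems, work that waits too long is lost. Faster service reduces this loss but has a price, and one expects the best service rate to increase with congestion. Abandonments make this harder to prove, because they make the transition rates unbounded and so rule out uniformization. Our aim is to show that an elementary argument is nevertheless enough.

The system is the $M/M/1+M$ queue of Wu and Ayhan \cite{wa}. A manager either idles the server or selects a mode $a$ from a compact set. The mode has a service rate $\mu(a)>0$ and a cost rate $f(a)$, both continuous in $a$. Waiting customers abandon at rate $\theta>0$, holding and abandonment costs are linear, and a reward is collected at each arrival or at each service completion. Idling exposes one more customer to abandonment, so it counts as rate $\theta$ when actions are compared. The main result of \cite{wa} (Theorems 3.3 and 3.6 there) is that, with an infinite buffer, a policy whose rate is non-decreasing in the number of customers is optimal under the discounted and average criteria. The function $f$ need not be convex, monotone or non-negative.

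Without abandonments, results of this kind go back to Crabill \cite{crabill} and Stidham and Weber \cite{sw}. A common proof uniformizes the chain and propagates convexity through value iteration, as in Kumar et al.\ \cite{klt}. For unbounded rates, Bhulai et al.\ \cite{bbs} recover this method by a smoothed truncation of the rates followed by a limit theorem, and Blok \cite{blok} applies their technique to service control. \c{C}ekyay \cite{cekyay} develops value iteration for unbounded rates and treats discounted service rate control with abandonments under conditions on the service cost (see the discussion in \cite{wa}).

The only earlier proof we know at the present level of generality is that of Wu and Ayhan. They obtain the optimality equations from four theorems in Guo et al.\ \cite{guo}, take second differences, and linearize the resulting system. They then solve its truncations through an auxiliary recursion and pass to the limit. The argument is carried out once for each criterion.

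We take only one difference and read off signs. This shows in a few lines that a marginal cost which has started to fall keeps falling (Lemma \ref{descent}). If the existence theory used in \cite{wa} is granted, concavity of the value function follows at once (Remark \ref{shortcut}). That theory is not needed, however, because the same lemma also produces the right solution of the optimality equations.

The framework is borrowed from earlier work. George and Harrison \cite{gh} write the optimality equations of a queue without abandonments as a one-parameter recursion for marginal costs, using the conjugate of the service cost, and then verify optimality directly. Adusumilli and Hasenbein \cite{ah} and Ko\c{c}a\u{g}a and Ward \cite{kw} use related methods for admission control, the latter with abandonments. Selecting the parameter by shooting is familiar in diffusion control; see Ghosh and Weerasinghe \cite{gw} and Alwan et al.\ \cite[Section 7]{aaz}. The latter separate the solutions of a differential equation that keep increasing from those that turn down, and Lemmas \ref{descent} and \ref{shoot} are discrete counterparts of that idea. Our contribution is to put the equations of the exact queue in a form, (\ref{rec}) below, for which these steps become almost immediate under both criteria.

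Section \ref{model} sets up the model, and Section \ref{arrival} contains the whole proof for payment at arrival. Sections \ref{completion} and \ref{finite} treat payment at service completion and finite buffers. Section \ref{conclusion} closes with a summary.

\section{Problem formulation}\label{model}

Customers arrive in a Poisson stream of rate $\lambda>0$ to an infinite buffer, and each pays $r\ge0$ on arrival. Each customer not in service abandons at rate $\theta>0$, at a cost $c\ge0$. The holding cost is $h\ge0$ per customer per unit time. The set $\mathcal A$ of modes is compact, and $\mu:\mathcal A\to(0,\infty)$ and $f:\mathcal A\to\mathbb R$ are continuous. (Remark \ref{zero} allows zero rates.) As in \cite{wa}, put
\[
A=\mathcal A\cup\{\Idle\},\qquad \mu(\Idle)=\theta,\qquad f(\Idle)=c\theta .
\]
The state $i\ge0$ is the number of customers present. The action sets are $A(0)=\{\Idle\}$ and $A(i)=A$ for $i\ge1$. For $a\in A(i)$, the reward rate and the generator are
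\begin{align*}
R(i,a)&=\lambda r-hi-c\theta(i-1)-f(a),\\
Q^au(i)&=\lambda\,[u(i+1)-u(i)]+\big(\mu(a)+(i-1)\theta\big)\,[u(i-1)-u(i)],
\end{align*}
where the last term is absent for $i=0$.

A policy $\pi$ selects the action $a_t$ without anticipating the future. It may depend on the history and may randomize, in which case functions of $a_t$ are averaged over its distribution. With $X(t)$ the state at time $t$, the reward discounted at rate $\alpha>0$ and the long-run average reward are
\[
v(i,\pi)=\E_i^\pi\int_0^\infty e^{-\alpha t}R(X(t),a_t)\,dt,\qquad
g(i,\pi)=\liminf_{T\to\infty}\frac1T\,\E_i^\pi\int_0^TR(X(t),a_t)\,dt .
\]
We let $\alpha=0$ stand for the average criterion. A policy is \emph{optimal} if it maximizes the relevant reward over all policies, from every initial state. A stationary deterministic policy $(a_i)_{i\ge1}$ is \emph{monotone} if $\mu(a_1)\le\mu(a_2)\le\cdots$.

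For every $\alpha\ge0$, the optimality equations for a constant $g$ and a function $u$ are
\begin{equation}\label{oe}
g+\alpha u(i)=\max_{a\in A(i)}\{R(i,a)+Q^au(i)\},\qquad i\ge0 .
\end{equation}
We do not assume that they have a solution. To relate them to policies we use Dynkin's formula: if $u$ has bounded increments, then for every policy and every $T<\infty$,
\begin{equation}\label{dynkin}
e^{-\alpha T}\,\E_i^\pi u(X(T))-u(i)=\E_i^\pi\int_0^Te^{-\alpha t}\,(Q^{a_t}u-\alpha u)(X(t))\,dt .
\end{equation}
The unbounded rates cause no difficulty here. The number of jumps up to time $T$ is at most $i$ plus twice the number of arrivals, so it is integrable. Hence the process does not explode, and the counts of upward and downward jumps, minus their integrated rates, are martingales. So are the integrals of bounded predictable processes against them (see Br\'emaud \cite{bremaud}), which gives (\ref{dynkin}).

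\section{Optimal policy with payment at arrival}\label{arrival}

Define
\[
\bar d=\frac{h+c\theta}{\alpha+\theta},\qquad
\phi(x)=\max_{a\in A}\{\mu(a)x-f(a)\}.
\]
The number $\bar d$ is the expected (discounted) cost of a customer who is never served. Let $\mu_->0$ and $\mu_+$ be the smallest and largest values of $\mu$ on $A$. For $x\le y$ we have
\[
\mu_-(y-x)\le\phi(y)-\phi(x)\le\mu_+(y-x).
\]
Thus $\phi$ is continuous and strictly increasing, and $\phi(x)\to-\infty$ as $x\to-\infty$. Since idling is allowed, we also have $\phi(x)\ge\theta(x-c)$ for all $x$.

\begin{theorem}\label{main}
Consider the model of Section \ref{model} under the discounted criterion $(\alpha>0)$ or the average criterion $(\alpha=0)$.
\begin{enumerate}
\item[(i)] There is a monotone optimal policy. Moreover, (\ref{oe}) has a solution $(g,u)$ with $u$ concave such that the optimal reward from state $i$ is $u(i)+g/\alpha$ if $\alpha>0$, and $g$ if $\alpha=0$.
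\item[(ii)] If $\phi(\bar d)>\theta(\bar d-c)$, then this $u$ is strictly concave and every optimal stationary deterministic policy is monotone. Otherwise, it is optimal to idle in every state.
\end{enumerate}
\end{theorem}

We first rewrite (\ref{oe}) as a recursion for the marginal costs $d_i=u(i-1)-u(i)$, $i\ge1$. The proof then has three steps.
\begin{enumerate}
\item A solution that decreases once decreases forever, and never reaches $\bar d$ (Lemma \ref{descent}).
\item Consequently, some solution is non-decreasing and bounded (Lemma \ref{shoot}).
\item A bounded solution identifies the optimal policies (Lemma \ref{verify}).
\end{enumerate}

In terms of the $d_i$, the equations (\ref{oe}) read
\begin{equation}\label{oed}
\begin{aligned}
g+\alpha u(0)&=\lambda(r-d_1),\\
g+\alpha u(i)&=\lambda(r-d_{i+1})-hi+(i-1)\theta(d_i-c)+\phi(d_i),\qquad i\ge1 .
\end{aligned}
\end{equation}
Subtracting the equation for state $i-1$ from that for state $i$ gives
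\begin{equation}\label{rec}
\lambda(d_{i+1}-d_i)=(\alpha+\theta)(d_i-\bar d)+B_i,\qquad i\ge1,
\end{equation}
where
\[
B_1=\phi(d_1)-\theta(d_1-c),\qquad
B_i=(i-2)\theta(d_i-d_{i-1})+\phi(d_i)-\phi(d_{i-1})\quad(i\ge2).
\]
Conversely, any solution of (\ref{rec}) gives a solution of (\ref{oe}), namely
\begin{equation}\label{back}
g=\lambda(r-d_1),\qquad u(0)=0,\qquad u(i)=-(d_1+\dots+d_i).
\end{equation}
The properties of $\phi$ noted above show that
\begin{equation}\label{sign}
B_1\ge0,\qquad\text{and for $i\ge2$, $B_i$ has the same sign as $d_i-d_{i-1}$.}
\end{equation}
Call an index $n$ a \emph{descent} if $d_{n+1}<d_n$.

\begin{lemma}\label{descent}
If a solution of (\ref{rec}) has its first descent at $n$, then
\[
\bar d>d_n>d_{n+1}>d_{n+2}>\cdots .
\]
In particular, all of its terms are smaller than $\bar d$.
\end{lemma}

\begin{proof}
There is no descent before $n$, so $B_n\ge0$ by (\ref{sign}). The left side of (\ref{rec}) is negative at $i=n$, so $d_n<\bar d$. Whenever $d_i<d_{i-1}<\bar d$, both terms on the right side of (\ref{rec}) are negative, and hence $d_{i+1}<d_i<\bar d$. The claim follows by induction from $i=n+1$.
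\end{proof}

\begin{lemma}\label{shoot}
The recursion (\ref{rec}) has a solution with $d_1\le d_2\le\dots\le\bar d$.
\end{lemma}

\begin{proof}
Each initial value $d_1=x$ determines a solution, and each $d_i$ is continuous in $x$. Therefore the sets
\[
D=\{x: d_{i+1}<d_i\text{ for some }i\},\qquad U=\{x: d_i>\bar d\text{ for some }i\}
\]
are open. They are disjoint by Lemma \ref{descent}. The set $U$ contains every $x>\bar d$. The set $D$ contains every sufficiently negative $x$, because $\lambda(d_2-d_1)=\alpha x-h+\phi(x)$. Since $\mathbb R$ is connected, some $x$ lies in neither set, and it gives the required solution.
\end{proof}

The last step is the standard verification argument, which we include in full.

\begin{lemma}\label{verify}
Let $(g,u)$ solve (\ref{oe}) with $(d_i)$ bounded. Then the optimal reward from state $i$ is $u(i)+g/\alpha$ if $\alpha>0$, and $g$ if $\alpha=0$. A stationary deterministic policy $(a_i)$ is optimal if and only if $a_i$ attains the maximum in $\phi(d_i)$ for every $i\ge1$.
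\end{lemma}

\begin{proof}
Fix a policy and let $m(t)=\E_i^\pi X(t)$. Formula (\ref{dynkin}), applied without discounting to the identity function, gives $m'\le\lambda+\theta-\theta m$ almost everywhere. Hence $m$ is bounded, and so are $\E_i^\pi|u(X(t))|$ and $\E_i^\pi|R(X(t),a_t)|$.

Let $\varepsilon(j,a)=g+\alpha u(j)-R(j,a)-Q^au(j)\ge0$. This vanishes for $j=0$ and equals $\phi(d_j)-\mu(a)d_j+f(a)$ for $j\ge1$. By (\ref{dynkin}),
\begin{align*}
\E_i^\pi\int_0^Te^{-\alpha t}R(X(t),a_t)\,dt
={}&u(i)+g\int_0^Te^{-\alpha t}\,dt-e^{-\alpha T}\,\E_i^\pi u(X(T))\\
&-\E_i^\pi\int_0^Te^{-\alpha t}\varepsilon(X(t),a_t)\,dt .
\end{align*}
Let $T\to\infty$, after dividing by $T$ if $\alpha=0$. The term containing $u(X(T))$ tends to zero. So no policy earns more than the stated value, and a policy with $\varepsilon(j,a_j)=0$ for all $j$ earns exactly that value. Such a policy exists by compactness.

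Under any stationary deterministic policy, $X$ is a birth--death chain whose death rates are positive and tend to infinity. It is therefore irreducible and positive recurrent. It spends a positive expected discounted time, and a positive long-run fraction of time, in each state. Hence the policy falls short of the optimal value if $\varepsilon(j,a_j)>0$ for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take $(d_i)$ from Lemma \ref{shoot} and define $(g,u)$ by (\ref{back}). Then $u$ is concave and Lemma \ref{verify} applies. We finish with the usual exchange argument (cf.\ Topkis \cite{topkis}). If $a$ attains $\phi(x)$ and $b$ attains $\phi(y)$, then
\[
\mu(a)x-f(a)\ge\mu(b)x-f(b),\qquad \mu(b)y-f(b)\ge\mu(a)y-f(a).
\]
Adding these inequalities gives
\begin{equation}\label{exchange}
(\mu(b)-\mu(a))(y-x)\ge0 .
\end{equation}
Choose $a_i$ attaining $\phi(d_i)$, using the same action for equal values of $d_i$. This policy is optimal by Lemma \ref{verify} and monotone by (\ref{exchange}).

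(ii) Let $\phi(\bar d)>\theta(\bar d-c)$, and suppose that $d_{n+1}=d_n$ for some $n$, taken as small as possible. Then $B_{n+1}=0$. Since $d_{n+2}\ge d_{n+1}$, equation (\ref{rec}) at $n+1$ gives $d_{n+1}\ge\bar d$, so $d_n=d_{n+1}=\bar d$. Equation (\ref{rec}) at $n$ now gives $B_n=0$. For $n\ge2$ this contradicts the choice of $n$, by (\ref{sign}). For $n=1$ it contradicts $\phi(\bar d)>\theta(\bar d-c)$. Thus $(d_i)$ is strictly increasing. By Lemma \ref{verify} and (\ref{exchange}), every optimal stationary deterministic policy is monotone.

If instead $\phi(\bar d)=\theta(\bar d-c)$, then the constant sequence $d_i=\bar d$ solves (\ref{rec}), and $\Idle$ attains $\phi(\bar d)$. By Lemma \ref{verify}, it is optimal to idle in every state.
\end{proof}

\begin{remark}\label{shortcut}
Wu and Ayhan start from a solution of the optimality equations with $u(i)=O(i)$, supplied by \cite{guo}. From that starting point, Lemma \ref{descent} alone proves concavity. A first descent at $n$ would give
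\[
\lambda(d_{i+1}-d_i)\le(\alpha+\theta)(d_n-\bar d)<0\qquad\text{for all }i>n,
\]
so $u$ would grow at least quadratically. Lemmas \ref{shoot} and \ref{verify} take the place of the theorems quoted from \cite{guo}.
\end{remark}

\begin{remark}
The two cases of Theorem \ref{main}(ii) are the cases $G<0$ and $G=0$ of \cite{wa}, where $G=-B_1/\lambda$. Here they are expressed through the data of the model. In the second case, suppose that a mode with $\mu(a)\ne\theta$ also attains $\phi(\bar d)$. By Lemma \ref{verify}, using $a$ in odd states and idling in even states is then optimal but not monotone. If there is no such mode, every optimal stationary deterministic policy has constant rate $\theta$. So this tie is the only situation in which an optimal stationary deterministic policy can fail to be monotone.
\end{remark}

\begin{remark}\label{zero}
Theorem \ref{main}(i) remains true if $\mu$ may vanish on $\mathcal A$. Then $\phi$ is still continuous and non-decreasing. For $i\ge2$ we have $B_i\ge0$ if $d_i\ge d_{i-1}$ and $B_i\le0$ otherwise, which suffices for Lemma \ref{descent}. To see that $D$ is non-empty, note that $\lambda(d_2-x)\le\phi(0)$ for $x\le0$. Either $d_2<x$, or $B_2\le\mu_+\phi(0)/\lambda$. In the latter case, (\ref{rec}) gives $d_3<d_2$ once $x$ is sufficiently negative. Finally, Lemma \ref{verify} uses $\mu>0$ only for its ``only if'' assertion, which part (i) does not need.
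\end{remark}

\section{Optimal policy with payment at service completion}\label{completion}

Now let the reward $r$ be collected when a service ends. As observed in \cite[Theorem 4.1]{wa}, this only changes the service cost.

\begin{corollary}
With an infinite buffer and payment at service completion, there is a monotone optimal policy under either criterion. If $\mu(a)(\bar d+r)-f(a)>\theta(\bar d-c)$ for some $a\in\mathcal A$, then every optimal stationary deterministic policy is monotone. Otherwise, it is optimal to idle in every state.
\end{corollary}

\begin{proof}
The transition rates are unchanged. The reward rate is $-hi-c\theta(i-1)-[f(a)-r\mu(a)]$ for $a\in\mathcal A$, and $-hi-c\theta i$ for $\Idle$. This is the model of Section \ref{model} with arrival reward $0$ and the continuous service cost $f-r\mu$ on $\mathcal A$. Apply Theorem \ref{main}.
\end{proof}

\section{Systems with a finite buffer}\label{finite}

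Suppose that the system holds at most $N\ge1$ customers, and that arrivals who find it full are lost and pay nothing. The other assumptions of Section \ref{model}, including $\mu>0$, remain in force. Lemma \ref{descent} also explains the unimodal shape found in \cite[Theorem 5.1]{wa}.

\begin{theorem}
In the finite buffer model, under either criterion and either payment rule, there are an optimal policy $(a_i)_{1\le i\le N}$ and an index $1\le k\le N$ such that
\[
\mu(a_1)\le\dots\le\mu(a_k),\qquad \mu(a_k)\ge\dots\ge\mu(a_N).
\]
If customers pay at arrival and $r\ge\bar d$, one can take $k=N$.
\end{theorem}

\begin{proof}
By the substitution in Section \ref{completion}, it suffices to treat payment at arrival. The optimality equations are (\ref{oed}) for $0\le i\le N$, with the term $\lambda(r-d_{N+1})$ deleted from the last one. So any solution of (\ref{rec}) with $d_{N+1}=r$ solves them through (\ref{back}).

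Such a solution exists by the intermediate value theorem. Indeed, if $d_1>\max\{\bar d,r\}$, then Lemma \ref{descent} rules out a descent, so $d_{N+1}>r$. If $d_1$ is sufficiently negative, then $1$ is a descent, and Lemma \ref{descent} gives $d_{N+1}<d_1<r$.

By Lemma \ref{descent}, the sequence $d_1,\dots,d_N$ is non-decreasing up to some index $k$ and decreasing afterwards. If $d_{N+1}=r\ge\bar d$, it has no descent at all. Choose $a_i$ attaining $\phi(d_i)$, using the same action for equal values of $d_i$. The proof of Lemma \ref{verify} applies on the finite state space, where $u$ and $R$ are bounded, and shows that this policy is optimal. It has the stated shape by (\ref{exchange}).
\end{proof}

\section{Conclusion}\label{conclusion}

The monotonicity theorem of Wu and Ayhan follows from the signs in the recursion (\ref{rec}). These signs have two sources: the function $\phi$ is increasing, and the server is allowed to idle. Neither depends on the shape of the service cost or on whether rewards are discounted. Together they prevent the marginal cost from rising again once it has fallen. With an infinite buffer the optimal marginal cost never falls, and a monotone policy is optimal. With a finite buffer the boundary condition $d_{N+1}=r$ may force it to fall, and a unimodal policy is optimal.

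\end{document}
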